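# Optimal Decay Rates for Networked Control Systems with Input Delay and Markovian Packet Losses: A Cycle-Mean Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the best mean square decay rate of a linear plant whose input is delayed by $d\ge1$ steps and erased by a two-state Markov chain. The rate decides stabilizability. Firstly, for every plant and uniformly over all channels, the rate lies within a plant- and delay-dependent factor of the value of a mean-payoff game played on subspaces. This value is a piecewise monomial function of the transition probabilities, and a finite list of gains attains it up to such a factor. Secondly, for generic plants with $n$ states and $m\le n$ inputs, and for nonnegatively correlated losses with short bursts, the rate has the order of the failure probability raised to the power $m/(n+md)$. Thirdly, for scalar plants a closed formula is given for all channels and delays, exact within a factor $\exp(O(\log(2d)/d))$ that does not depend on the channel. The results are order estimates rather than exact thresholds, and they are most informative for nearly deterministic channels.

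## I. Introduction

In a networked control system (NCS), commands reach the actuator through a link that may delay them and may lose them. Each defect taken alone is well understood. Markovian losses without delay were treated in [2] and [3]. In that case a scalar plant with pole $A$ is mean square stabilizable exactly when $A^2$ times the probability of a repeated loss is below one.

For independent losses with probability $p$ and input delay $d$, [4] obtained the scalar condition
$$p\,(A^{2d+2}-A^{2d}+1)<1. \tag{1}$$
Explicit conditions for certain colored uncertainties, including random delays, are given in [5]. The largest growth rate that an unreliable actuator can overcome was studied as a capacity in [6].

Delay and Markovian losses together were considered by Li, Han and Zhang [1], who expressed stabilizability through coupled algebraic Riccati equations. Hold-input actuators are treated in [7], and finite-state channels with general dropout compensation in [8]. Such conditions test one channel at a time. They do not display how the attainable performance depends on the transition probabilities, and we know of no counterpart of (1) that is valid uniformly over Markov channels.

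We therefore ask which loss patterns actually limit the system of [1], and what they cost. Up to a constant factor, the answer is a single periodic pattern, selected by a game between the controller and the channel. The results are as follows.

1. For every plant and delay, the optimal rate is comparable to a geometric mean of at most $2(n+md)$ transition probabilities, unless it vanishes identically (Theorem 1).
2. For controllable plants with invertible $A$ and nonnegatively correlated losses, the exponent is given by a rational *recovery index*. With several inputs, an intermediate range of burst lengths must be excluded. Generically the index is $d+n/m$, although deadbeat control needs $d+\lceil n/m\rceil$ steps (Theorem 2).
3. For scalar plants the game is solved for all channels and delays (Theorem 3). On nearly alternating channels the answer depends on the parity of $d$, and sending commands in pairs can asymptotically double the admissible delay.

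Several ideas are borrowed. The comparison of a Perron root with a cycle mean is classical [10]. Positional strategies, vanishing discount and value iteration for mean-payoff games on finite graphs are found in [11], [12]. Generic nonarchimedean semidefinite programs were related to stochastic mean-payoff games in [13]. Here exact cancellation of the state is the central effect, so the finite graph has to be replaced by flags of subspaces. The subspace recursion in Appendix A is of the kind used for deadbeat stabilization of switched systems [14].

Section II states the problem. Section III treats general plants, and Section IV gives the explicit results. Examples and conclusions are in Sections V and VI. The longer proofs are in the Appendices.

*Notation:* $Y'$ is the transpose of $Y$, and $\operatorname{spr}(Y)$ is its spectral radius. We write $f\asymp g$ if $c^{-1}g\le f\le cg$, where $c$ may depend on $(A,B,d)$ but not on the channel. Cycles in directed graphs are simple, and loops are allowed.

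## II. Problem Statement

Consider the system of [1],
$$x_{k+1}=Ax_k+\theta_kBu_{k-d},\qquad x_k\in\mathbb R^n,\ u_k\in\mathbb R^m,\ d\ge1. \tag{2}$$
Here $\theta_k\in\{0,1\}$ is a Markov chain with $\xi_{ij}=P(\theta_{k+1}=j\mid\theta_k=i)$. We call $\theta_{k-1}$ the *mode* at time $k$, and $u_{k-d}$ the input in *slot* $k$.

With $z_k=(x_k,u_{k-d},\dots,u_{k-1})\in\mathbb R^N$ and $N=n+md$, system (2) reads
$$z_{k+1}=\mathcal A_{\theta_k}z_k+\mathcal Bu_k.$$
A control is *causal* if $u_k$ is a function of $z_0,\theta_{-1},\dots,\theta_{k-1}$.

*Definition 1:* The optimal rate $\rho(\xi)$ is the infimum of all $r>0$ such that, from every initial state and mode, some causal control gives $E|z_k|^2=O(r^k)$.

*Lemma 1:* If $r>\rho(\xi)$, there are $P_i>0$ and gains $K_i$ such that $F_{ij}=\mathcal A_j+\mathcal BK_i$ satisfy
$$\sum_j\xi_{ij}F_{ij}'P_jF_{ij}\le rP_i,\qquad i=0,1. \tag{3}$$

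*Proof:* This is the standard LQ argument [9]. The infimum of $\sum_kr^{-k}E|z_k|^2$ from state $z$ and mode $i$ is a finite quadratic form $z'P_iz\ge|z|^2$. The minimizer in its Bellman equation is linear in $z$ and gives (3). ∎

Thus (2) is mean square stabilizable by mode-dependent gains, as in [1], if and only if $\rho(\xi)<1$. By rescaling the trajectories, $(sA,B)$ is stabilizable if and only if $s^2\rho(\xi)<1$. The event that all packets are lost gives
$$\rho(\xi)\ge\xi_{00}\operatorname{spr}(A)^2. \tag{4}$$

*Problem 1:* Determine $\rho(\xi)$ up to a factor that does not depend on $\xi$, and find controllers that attain it.

*Remark 1:* Lower bounds will use (3) in the following form. For a row vector $\ell$, let $\|\ell\|_i=\max\{|\ell z|:z'P_iz\le1\}$. Then, whenever $\xi_{ij}>0$,
$$\|\ell F_{ij}\|_i\le(r/\xi_{ij})^{1/2}\,\|\ell\|_j. \tag{5}$$

## III. The Cycle-Mean Law

We first introduce two kinds of graphs. Both depend on $(A,B,d)$ only.

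*Definition 2:* For each mode $i$, choose a basis $e_{i1},\dots,e_{iN}$ of $\mathbb R^N$ and inputs $u_{i1},\dots,u_{iN}$. The resulting *controller graph* has vertices $(i,a)$. It has an arc $(i,a)\to(j,b)$ when $e_{jb}$ has a nonzero coefficient in $\mathcal A_je_{ia}+\mathcal Bu_{ia}$.

*Definition 3:* A *channel graph* has between $1$ and $2N$ vertices $(i,\ell)$, each consisting of a mode and a nonzero row vector. Every vertex carries an identity
$$\ell z=\sum_{(j,\tilde\ell)}c_{j,\tilde\ell}\;\tilde\ell\,(\mathcal A_jz+\mathcal Bu)\qquad\text{for all }z,u, \tag{6}$$
where the sum runs over the vertices. Its arcs go to the vertices with nonzero coefficient.

Identity (6) says that if $\ell z\ne0$, then for any input the channel can keep one of the listed forms nonzero.

Given a nonnegative $2\times2$ matrix $W$, give weight $W_{ij}$ to each arc from mode $i$ to mode $j$. The *mean* of a cycle is the geometric mean of its weights. A maximum over the empty set is $0$.

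*Lemma 2:* With $G$ ranging over controller graphs and $H$ over channel graphs,
$$\tau(W):=\min_G\ \max_{\text{cycles of }G}\text{mean}\;=\;\max_H\ \min_{\text{cycles of }H}\text{mean}. \tag{7}$$
If $W$ is positive with equal rows, some optimal $G$ uses the same basis and inputs in both modes.

*Proof:* See Appendix A.

The function $\tau$ is continuous, entrywise nondecreasing and homogeneous of degree one.

Upper bounds will come from retransmission rules. A *rule* for a pair $(i,e)$ of a mode and a state consists of a causal input and finitely many arcs. Each arc $\kappa$ has

- a duration $t_\kappa\ge1$, a coefficient $c_\kappa$ and a target $(j_\kappa,e_\kappa)$;
- an event $\mathcal E_\kappa\subset\{\theta_{t_\kappa-1}=j_\kappa\}$ determined by $\theta_0,\dots,\theta_{t_\kappa-1}$, with probability $\pi_\kappa$ from mode $i$.

We require that the input and the solution of
$$\tilde z_{k+1}=\mathcal A_{\theta_k}\tilde z_k+\mathcal Bu_k-\sum_{\kappa:\,t_\kappa=k+1}c_\kappa1_{\mathcal E_\kappa}e_\kappa,\qquad\tilde z_0=e, \tag{8}$$
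vanish after a bounded number of steps. In words, the rule removes $e$, except for residual errors that it hands to other rules.

*Lemma 3:* Suppose that every pair has a rule with targets in a fixed finite set $\mathcal T$, and that the rules of members of $\mathcal T$ have at most $\Delta$ arcs. If $r>0$ and every cycle of arcs in $\mathcal T$ satisfies
$$\prod_\kappa\Delta^2c_\kappa^2\pi_\kappa\le r^{\sum_\kappa t_\kappa},$$
then $\rho(\xi)\le r$.

*Proof:* See Appendix B.

*Theorem 1:* For every $(A,B,d)$ there is $c\ge1$ such that
$$c^{-1}\tau(\xi)\le\rho(\xi)\le c\,\tau(\xi)\qquad\text{for all transition matrices }\xi.$$
Moreover, there is a finite list of gain pairs $(K_0,K_1)$, independent of $\xi$, such that for each $\xi$ one of the controls $u_k=K_{\theta_{k-1}}z_k$ has rate at most $c\,\tau(\xi)$.

*Proof:* See Appendix C.

*Remark 2:* Suppose that $A$ is not nilpotent and that $\xi_{ij}$ has order $\epsilon^{k_{ij}}$ as $\epsilon\to0$, with integers $k_{ij}\ge0$. Then $\rho$ has order $\epsilon^\sigma$, where $\sigma$ is rational with denominator at most $2N$. No logarithmic factors occur.

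*Remark 3:* The proofs of Lemmas 2, 3 and Theorem 1 do not use the form of $\mathcal A_j$. They apply to jump linear systems with any finite number $L$ of modes, with $LN$ in place of $2N$.

## IV. Explicit Results

### A. Vector plants with bursty losses

*Assumption 1:* $A$ is invertible, $B$ has rank $m$, and $(A,B)$ is controllable with controllability index $\mu$.

A lost input can be replaced only by inputs applied more than $d$ slots later. Accordingly, a *recovery table* is a basis $b_1,\dots,b_m$ of $\operatorname{Im}B$ together with finite expansions
$$b_a=\sum_{t>d}\sum_{a'}c_{aa't}\,A^{-t}b_{a'}. \tag{9}$$
Each nonzero $c_{aa't}$ gives an arc $a\to a'$ of duration $t$.

*Definition 4:* The *recovery index* $\gamma$ is the minimum, over recovery tables, of the largest average arc duration on a cycle.

The averages are positive rationals with denominators at most $m$, so the minimum exists. Some table has all durations at most $d+\mu$. Hence $d+1\le\gamma\le d+\mu$. For $m=1$, $\gamma$ is the least $T$ with $B\in\operatorname{span}\{A^{-t}B:d<t\le T\}$.

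*Theorem 2:* Let Assumption 1 hold.

(1) Over the channels with $\xi_{00}\ge\xi_{10}$ that satisfy
$$\xi_{00}^{\,d+1}\le\xi_{10}\qquad\text{or}\qquad\xi_{10}\le\xi_{00}^{\,d+\mu}, \tag{10}$$
we have
$$\rho(\xi)\asymp\max\{\xi_{00},\ \xi_{10}^{1/\gamma}\}. \tag{11}$$
Condition (10) can be dropped if $m=1$ or $\gamma=d+\mu$.

(2) For all $n\ge m\ge1$ and $d\ge1$, and all $(A,B)$ outside a proper algebraic set,
$$\gamma=d+n/m.$$

*Proof:* See Appendix D.

*Remark 4:* The inequality $\xi_{00}\ge\xi_{10}$ means that consecutive losses are nonnegatively correlated. The short-burst range $\xi_{10}\le\xi_{00}\le\xi_{10}^{1/(d+1)}$ includes all Bernoulli channels. In this range, for generic $(A,B)$ and large $s$, the plant $(sA,B)$ tolerates failure probabilities $\xi_{10}$ of order $s^{-2(d+n/m)}$ and no larger. Example 1 shows that (10) cannot be dropped in general.

### B. Scalar plants over arbitrary channels

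Write $p=\xi_{00}$, $q=\xi_{11}$, $\delta=\max\{p,q\}$ and $\underline\delta=\min\{p,q\}$. Let $d_e$ and $d_o$ be the even and the odd member of $\{d,d+1\}$. Define
$$\tau^{\rm I}=\max\{p,\ (1-q)^{1/(d+1)}\},$$
$$\tau^{\rm II}=\begin{cases}\max\{\delta,\ \underline\delta^{1/3}\},&d=1,\\ \max\{\delta^{2/(d_e+2)},\ \underline\delta^{1/(d_o+2)}\},&d\ge2,\end{cases}$$
$$\tau^{\rm III}=\begin{cases}\max\{\delta^{2/(d+2)},\ (p\delta)^{1/(2d+2)}\},&d\text{ even},\\ 1,&d\text{ odd},\end{cases}$$
and $\tau_d=\min\{\tau^{\rm I},\tau^{\rm II},\tau^{\rm III}\}$.

*Theorem 3:* Let $n=m=1$ and $AB\ne0$. For every $d\ge1$ and all $p,q\in[0,1]$,
$$(14d)^{-6/d}A^2\tau_d\ \le\ \rho(\xi)\ \le\ (27d)^{1/d}A^2\tau_d. \tag{12}$$

*Proof:* See Appendix E.

The value $\tau^{\rm I}$ belongs to stop-and-wait retransmission. For $d\ge2$, $\tau^{\rm II}$ belongs to sending the correction in two consecutive slots, exactly one of which is likely to succeed. The value $\tau^{\rm III}$ belongs to a mixture of the two.

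*Remark 5:* Both factors in (12) tend to one as $d\to\infty$, and the order $(\log d)/d$ of the logarithmic error is attained. Indeed, for $p=q=1/2$, (1) shows that $\lambda=A^2/\rho$ solves $\lambda^d(\lambda-1)=1$. Hence $\log\lambda\sim(\log d)/d$, whereas $\log\tau_d=O(1/d)$.

*Remark 6:* Put $\varepsilon=\max\{\delta^2,\underline\delta\}$. For $0<\delta\le1/2$ and $d\ge2$ we have $\varepsilon^{1/(d+1)}\le\tau_d\le\varepsilon^{1/(d+3)}$. So for fixed $|A|>1$ and $\delta\to0$, the largest stabilizable delay is
$$\frac{\log(1/\varepsilon)}{\log A^2}+O(\log\log(1/\varepsilon)).$$
Starting from $p=q=\delta$, lowering either probability to $\delta^2$ asymptotically doubles this delay. Lowering it further gains nothing to leading order.

## V. Examples

*Example 1:* Let $A$ be the cyclic shift $e_j\mapsto e_{j+1}$ on $\mathbb R^5$, with indices modulo $5$. Let $B=[e_0\ e_2]$ and $d=1$.

Each coordinate of $A^{-k}x_k$ can be changed only in slots that are alternately $2$ and $3$ steps apart. It is unchanged if all these slots are lost. Both gaps exceed $d$, so the controller can also cancel it at the first delivery. Therefore, exactly,
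$$\rho^5=(\xi^2)_{00}\,(\xi^3)_{00}.$$
Bernoulli channels give $\rho=\xi_{10}^{2/5}$, so $\gamma=5/2$, while the generic value is $7/2$. For $\xi_{10}=\epsilon$ and $\xi_{00}=\epsilon^{2/5}$, condition (10) fails. In that case $\rho\asymp\epsilon^{9/25}$, which is of larger order than (11).

*Example 2:* For a scalar plant, let $p=\epsilon^a$ and $q=\epsilon^b$. Theorem 3 gives $\rho\asymp\epsilon^\sigma$ with the following $\sigma$.

| $(a,b)$ | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ |
|---|---|---|---|---|---|
| $(1,1)$ | $1/3$ | $1/3$ | $1/5$ | $1/5$ | $1/7$ |
| $(3,1)$ | $1$ | $1/2$ | $1/3$ | $1/3$ | $1/4$ |
| $(4,3)$ | $4/3$ | $7/6$ | $4/5$ | $7/10$ | $4/7$ |
| $(3,4)$ | $4/3$ | $1$ | $4/5$ | $3/5$ | $4/7$ |

In the first row, every second step of delay leaves the exponent unchanged. The last two rows show that exchanging $p$ and $q$ can change it for even delays.

## VI. Conclusion

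For NCSs with input delay and Markovian losses, the optimal mean square rate is comparable to a cycle mean, uniformly over all channels. This cycle mean has been evaluated for scalar plants over every channel, and for vector plants under the conditions of Theorem 2. Closed forms for vector plants with negatively correlated losses, and for several inputs outside (10), remain open.

## Appendix A: Proof of Lemma 2

Only finitely many mode-labelled graphs have at most $2N$ vertices. So both extrema in (7) are attained and are continuous in $W$, and we may assume that $W$ is positive.

*The left side is at least the right side.* Take $G$, $H$ and vertices $(i,a)$, $(i,\ell)$ with $\ell e_{ia}\ne0$. Apply (6) to $(z,u)=(e_{ia},u_{ia})$. This gives successors $(j,\tilde\ell)$ in $H$ and $(j,b)$ in $G$ with $\tilde\ell e_{jb}\ne0$. Continue until a pair of vertices repeats. We obtain closed walks in $G$ and $H$ with the same modes, hence the same mean. Splitting them into cycles proves the inequality.

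*The reverse inequality.* Call $V:\mathbb R^N\to\mathbb R\cup\{-\infty\}$ a *level function* if
$$V(0)=-\infty,\qquad V(sz)=V(z)\ \ (s\ne0),\qquad V(z+\tilde z)\le\max\{V(z),V(\tilde z)\}.$$
Its sublevel sets form a chain of subspaces. Hence it takes finitely many values and has an *adapted basis*, in which $V(\sum s_ae_a)=\max\{V(e_a):s_a\ne0\}$.

Put $g_{ij}=\log W_{ij}$ and fix $0<\nu<1$. Starting from $V_i^0=0$ off the origin, define
$$V_i^{k+1}(z)=\min_u\max_j\big[g_{ij}+\nu V_j^k(\mathcal A_jz+\mathcal Bu)\big]. \tag{13}$$
Adding and scaling inputs shows that these are level functions. The spaces $Z_i^k=\{V_i^k=-\infty\}$ satisfy
$$Z_i^{k+1}=\{z:\ \text{some }u\text{ gives }\mathcal A_jz+\mathcal Bu\in Z_j^k\text{ for both }j\}.$$
They increase, and so eventually equal fixed spaces $Z_i$. From then on, (13) is a $\nu$-contraction in the supremum norm off the $Z_i$. It therefore has a fixed point $(V_0,V_1)$ consisting of level functions. Their finite values are bounded in modulus by $\max|g_{ij}|/(1-\nu)$.

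Choose adapted bases $e_{ia}$ and minimizing inputs $u_{ia}$, and put $v_{ia}=V_i(e_{ia})$. Inside $Z_i$, choose the basis along the chain $Z_i^1\subset Z_i^2\subset\cdots$, with inputs that lead one step down the chain. In the resulting graph $G$, no cycle meets a vertex of level $-\infty$, and every arc satisfies
$$g_{ij}+\nu v_{jb}\le v_{ia}. \tag{14}$$
If all levels are $-\infty$, then $G$ is acyclic and we are done.

Otherwise, let $\ell_{ia}$ be the dual bases, and fix a vertex with $v_{ia}$ finite. Suppose that $\ell_{jb}(\mathcal A_jz+\mathcal Bu)=0$ for all $(j,b)$ with
$$g_{ij}+\nu v_{jb}\ge v_{ia}. \tag{15}$$
The fixed point equation then gives $V_i(z)<v_{ia}$, so $\ell_{ia}z=0$. Thus $\ell_{ia}z$ is a linear combination of these forms in $(z,u)$. This defines a channel graph $H$ on the vertices of finite level, whose arcs satisfy (15).

Let $\nu\to1$ along a sequence on which both labelled graphs are constant and $(1-\nu)v_{ia}\to\chi_{ia}$ at all vertices of finite level. Put $\chi=\max\chi_{ia}$. Summing (14) around a cycle shows that every cycle of $G$ has mean at most $e^\chi$.

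By (15), $\chi_{jb}\ge\chi_{ia}$ along the arcs of $H$. So the vertices with $\chi_{ia}=\chi$ form a channel graph by themselves. Summing (15) shows that its cycles have mean at least $e^\chi$. This proves (7).

If the rows of $W$ agree, then $V_0^k=V_1^k$ for all $k$, and the same choices can be made in both modes. ∎

## Appendix B: Proof of Lemma 3

Run the rule of the initial pair. Whenever the event of an arc occurs, start the rule of its target, scaled by $c_\kappa$ times the amplitude of the parent. Apply the sum of the inputs of all running rules. This control is causal. By (8), the true state is the sum of their scaled states $\tilde z$.

Each copy of a rule corresponds to a path of arcs, and it starts at the total duration $T$ of that path. By the Markov property, its amplitude has $L^2$ norm $\prod|c_\kappa|\sqrt{\pi_\kappa}$. A path with $l$ arcs splits into cycles and a bounded number of other arcs. So this norm is at most $C\Delta^{-l}r^{T/2}$.

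There are $O(\Delta^l)$ paths with $l$ arcs. A copy contributes to $z_k$ only if $l\le T\le k$ and $k-T$ is bounded. Minkowski's inequality now gives $(E|z_k|^2)^{1/2}=O((k+1)r^{k/2})$. ∎

## Appendix C: Proof of Theorem 1

Fix one realization of each of the finitely many labelled controller graphs and channel graphs.

For a controller graph, define $K_ie_{ia}=u_{ia}$. Its expansions are rules with durations $1$, events $\{\theta_0=j\}$ and $\Delta\le2N$. The control built in Appendix B is then $u_k=K_{\theta_{k-1}}z_k$. By Lemma 3, its rate is at most a constant times the largest cycle mean. Choosing an optimal graph proves the upper bound and the statement about gains.

For the lower bound, let $\tau(\xi)>0$ and $r>\rho(\xi)$. Take a terminal strongly connected component of an optimal channel graph. Each of its arcs lies on a cycle and so has positive weight. Put $u=K_iz$ in (6), with the gains of Lemma 1, and use (5). Every vertex $(i,\ell)$ then has a successor $(j,\tilde\ell)$ with
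$$\|\ell\|_i\le c_H\,(r/\xi_{ij})^{1/2}\|\tilde\ell\|_j,$$
where $c_H$ is the largest sum of absolute coefficients in (6). Follow such successors until a cycle closes, and multiply the inequalities. The norms are positive and cancel, which gives $c_H^2r\ge\tau(\xi)$. ∎

## Appendix D: Proof of Theorem 2

**Upper bound in (1).** A recovery table gives rules for the pairs $(0,(b_a,0,\dots,0))$. In slot $t-1\ge d$, apply the input whose image under $B$ is $-\sum_{a'}c_{aa't}b_{a'}$. If that slot is lost, hand on the errors $c_{aa't}b_{a'}$. By (9), the solution of (8) vanishes after the last slot.

Any other initial pair also has a rule with these targets: use an input that steers it to zero when all packets arrive, and hand on each lost input in the same way.

An arc of duration $t$ has probability $\pi_t=(\xi^t)_{00}\le\xi_{00}^t+t\xi_{10}$. Let $\bar r\le1$ be the right side of (11).

- If $\xi_{00}^{d+1}\le\xi_{10}$, use an optimal table. Then $\pi_t\le(t+1)\bar r^{\gamma}$, and a cycle with $l$ arcs has total duration at most $\gamma l$.
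- If $\xi_{10}\le\xi_{00}^{d+\mu}$, use a table with all $t\le d+\mu$. Then $\pi_t\le(t+1)\bar r^{\,t}$.
- If $m=1$ or $\gamma=d+\mu$, some table has all $t\le\gamma$. Again $\pi_t\le(t+1)\bar r^{\,t}$.

In each case Lemma 3 gives $\rho\le c\bar r$.

**Lower bound in (1).** By (4), it suffices to prove $\rho\ge c^{-1}\xi_{10}^{1/\gamma}$ when $0<\xi_{10}\le\xi_{00}\le1/2$.

Let $W_{i0}=\xi_{10}$ and $W_{i1}=1$, so that $\xi\ge W/2$ entrywise. By Lemma 2, take an optimal controller graph for $W$ with a common basis $e_a$ and gain $K$. Put $F_j=\mathcal A_j+\mathcal BK$. Since $F_0$ is not nilpotent, the graph has a cycle. Hence $\tau(W)=\xi_{10}^\sigma$, where $\sigma$ is the smallest fraction of losses on a cycle. By Theorem 1 it remains to show $\sigma\le1/\gamma$, and we may assume $\sigma>0$.

Identify the vertices $(0,a)$ and $(1,a)$. Give length $1$ to delivery arcs and $1-1/\sigma$ to loss arcs. No cycle has positive length. Let $V(e_a)$ be the greatest length of a walk from $a$, and extend $V$ to a level function with adapted basis $e_a$. Then
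$$V(F_1z)\le V(z)-1,\qquad V(F_0z)\le V(z)-1+1/\sigma.$$
In particular, $F_1$ is nilpotent.

For $b\in\operatorname{Im}B$, put $\phi(b)=V(b,0)$, and define $w_t\in\operatorname{Im}B$ by
$$(w_t,0)=(F_1-F_0)F_1^{t-1}(b,0).$$
Thus $w_t$ is $B$ times the input in slot $t-1$ of the lossless trajectory from $(b,0)$. It vanishes for $t\le d$. Since that trajectory reaches zero,
$$b=-\sum_{t>d}A^{-t}w_t,\qquad\phi(w_t)\le\phi(b)-t+1/\sigma.$$
In a basis adapted to $\phi$, this is a recovery table whose cycles have average duration at most $1/\sigma$. Hence $\gamma\le1/\sigma$.

**Proof of (2).** Let $h=\gcd(n,m)$ and $I=\{0,h,\dots,m-h\}$. The map $k\mapsto k^+=(k+n)\bmod m$ permutes $I$ cyclically. Put $E_0=0$ and
$$X_{sm+k}=\sum_{t=d+1}^{d+s}A^{-t}\operatorname{Im}B+A^{-(d+s+1)}E_k\qquad(s\ge0,\ k\in I),$$
$$E_k=\operatorname{Im}B\cap X_{k+n-m}\qquad(k\in I,\ k\ne0). \tag{16}$$
Here $E_k$ is defined through $E_{k^+}$, and the orbit of $k$ reaches $0$. So the recursion is well founded. Consider the conditions
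$$\dim X_{k+n-m}=k+n-m,\qquad\operatorname{Im}B+X_{k+n-m}=\mathbb R^n\qquad(k\in I\cup\{m\}). \tag{17}$$

*These conditions are generic.* Taken in the order of the recursion, they say that certain matrices have maximal rank. By Cramer's rule, the entries can be chosen as rational functions of $(A,B)$ with real coefficients, defined at any given point where the earlier conditions hold. It is therefore enough to give one complex example.

Let $\omega_1,\dots,\omega_n$ be distinct $N$th roots of unity, and let $f_l=(\omega_1^l,\dots,\omega_n^l)'$. Take $A=\operatorname{diag}(\omega_i^{-m})$ and $B=[f_1\cdots f_m]$, so that $A^{-t}f_l=f_{l+tm}$. The vectors $f_{(d+1)m+l}$, $1\le l\le n$, form a Vandermonde basis. Since $f_{l+N}=f_l$, the last $m$ of them are the columns of $B$. Inductively, $E_k=\operatorname{span}(f_1,\dots,f_k)$, and $X_l$ is spanned by the first $l$ basis vectors. So (17) holds.

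*They determine $\gamma$.* Under (17), relation (16) also holds for $k=0$, and for $k=m$ with $E_m=\operatorname{Im}B$. The inclusion $E_{k^+}\subset E_{k^++h}$ implies $E_k\subset E_{k+h}$. Starting from $E_0\subset E_h$, it follows that the $E_k$ are nested.

For $b\ne0$ let $\phi(b)=\min\{k:b\in E_k\}$, and put $\phi(0)=-\infty$. Then $X_l$ consists of the sums $\sum_{t>d}A^{-t}w_t$ with $w_t\in\operatorname{Im}B$ and $(t-d-1)m+\phi(w_t)\le l$ for all $t$. So (16) gives, for every nonzero $b\in\operatorname{Im}B$,
$$\min_{b=\sum_{t>d}A^{-t}w_t}\ \max_t\Big[t+\frac{\phi(w_t)}m\Big]=\frac{\phi(b)}m+d+\frac nm. \tag{18}$$
Minimizing expansions in a basis adapted to $\phi$ form a table whose cycle averages are at most $d+n/m$.

Conversely, in any table, (18) gives each $a$ an arc $a\to a'$ with
$$t+\phi(b_{a'})/m\ge\phi(b_a)/m+d+n/m.$$
Following these arcs produces a cycle with average at least $d+n/m$. ∎

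## Appendix E: Proof of Theorem 3

By scaling, take $A=B=1$. Write $z=(x,v_0,\dots,v_{d-1})$, where $v_j$ is the input in slot $j$. The *alternating continuation* from mode $i$ is $\theta_0=1-i$, $\theta_1=i$, and so on.

### Upper bound

We use Lemma 3 with $\mathcal T=\{(0,e),(1,e)\}$ and $e=(1,0,\dots,0)$. Any state becomes a multiple of $e$ after $d$ steps with zero control. Slot $j$ differs from the alternating continuation with probability at most $(j+1)\delta$. In each scheme, $\tau$ denotes its value, or any small positive number if that value is zero.

*Scheme I.* Send $-1$ in slot $d$, and hand on $e$ if it is lost. The only cycle has duration $d+1$ and probability $(\xi^{d+1})_{00}\le(d+2)\tau^{d+1}$.

*Scheme II, $d\ge2$.* Sending $-1$ in slots $j$ and $j+1$ leaves the error $1-\theta_j-\theta_{j+1}$. Its modulus is unchanged when $0$ and $1$ are exchanged, so we may assume $p\le q$.

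Use $j=d_o$ from mode $0$ and $j=d_e$ from mode $1$. In both cases the alternating continuation has $\theta_j\theta_{j+1}=01$.

- Outcome $00$ has probability at most $p\le\tau^{d_o+2}$. It leads to mode $0$, whose rule has duration $d_o+2$.
- Outcome $11$ has probability at most $(d+2)\delta^2\le(d+2)\tau^{d_e+2}$. It leads to mode $1$, whose rule has duration $d_e+2$.

*Scheme III, $d$ even.* From mode $1$, send $-1$ in slots $d$ and $d+1$. From mode $0$, send $-1$ in slot $d$ only, and split the error as
$$1-\theta_d=(1-\theta_{d-1})(1-\theta_d)+\theta_{d-1}-\theta_{d-1}\theta_d.$$
Each term is handed on as soon as it is known. The arcs are:

| modes | $0\to0$ | $0\to1$ | $0\to1$ | $1\to0$ | $1\to1$ |
|---|---|---|---|---|---|
| duration | $d+1$ | $d$ | $d+1$ | $d+2$ | $d+2$ |
| probability at most | $p$ | $d\delta$ | $d\delta^2$ | $p$ | $(d+1)\delta^2$ |

The four cycles are covered by $p\le\tau^{d+1}$, $\delta^2\le\tau^{d+2}$, $p\delta\le\tau^{2d+2}$ and $p\delta^2\le\tau^{2d+3}$.

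In these three schemes, $\Delta\le3$, $|c_\kappa|=1$ and $t_\kappa\ge d$. Since $9(d+2)\le27d$, Lemma 3 gives $\rho\le(27d)^{1/d}\tau$.

*Scheme II, $d=1$.* If $q\le p$, use $u=-x$. The state then vanishes after the pattern $010$. In a word avoiding $010$, each interior run of ones contains the transitions $01,11,10$, whose probabilities have product at most $q\le\tau^3$. Apart from a bounded number at the ends, all other transitions have probability at most $\delta\le\tau$. There are $2^k$ words of length $k$, and the closed-loop matrices have norm at most $2$. Hence $\rho\le8\tau$.

If $p\le q$, use $u=-x$ in mode $1$ and $u=-x-v_0$ in mode $0$. The state vanishes after $101$, and the same count applies.

### Lower bound

Take $r>\rho$, with the gains and norms of Lemma 1 and Remark 1. In mode $i$ put $v_d=K_iz$. Then $v_0,\dots,v_d$ are linear forms in $z$ that do not depend on future losses. Put
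$$\zeta=\frac1{40d},\qquad\eta=\zeta^{2/d},\qquad c_d=\Big(1-\frac1{2d}\Big)\eta^2.$$
Since $\eta\le2^{-1/d}\le1-\frac1{2d}$, we have
$$\eta+12\zeta<1,\qquad c_d\ge(14d)^{-6/d}. \tag{19}$$
Recall also that $\tau_d\le1$ and $\rho\ge p$.

**Case A: $p\ge1-\frac1{2d}$.** Then $\rho\ge p\ge c_d$.

**Case B: $p<1-\frac1{2d}\le q$.** It suffices to exclude $0<r\le c_d\,\xi_{10}^{1/(d+1)}$. In mode $1$, the words $1$, $1^{d+1}$ and $01^d$ lead to the plant states $x+v_0$, $x+\sum_{j=0}^dv_j$ and $x+\sum_{j=1}^dv_j$. The first minus the second plus the third equals $x$. With $\kappa=(r/q)^{1/2}$, (5) gives
$$1\le\kappa+\kappa^{d+1}+\frac{\kappa^{d+1}}{\sqrt{\xi_{10}\xi_{01}}}\le\eta+\zeta+\zeta^2\sqrt{2d},$$
contrary to (19). Hence $\rho\ge c_d\tau^{\rm I}$.

**Case C: $p,q<1-\frac1{2d}$, and $\xi_{ii}\ge\frac1{2d}$ for some $i$.** Here $(\xi^l)_{ii}\ge\frac1{2d}$ for all $l\ge0$. Assume $r\le1$ and normalize $\|x\|_i=1$. From mode $i$ and a state with $z'P_iz\le1$, (3) gives
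$$E[(\ell z_k)^2;\ \theta_{k-1}=i]\le r^k\|\ell\|_i^2. \tag{20}$$

Pair the words of length $d+1$ that end in $i$ and begin with $(i,i)$ or $(1-i,i)$, matching equal remainders. Both beginnings have probability at least $(2d)^{-2}$, and the two values of $x_{d+1}$ differ by $v_0$. So (20) yields $\|v_0\|_i^2\le2(2d)^3r^{d+1}$.

For $l<d$, the $v_0$-coordinate of $z_l$ is $v_l$. Hence (20) gives $\|v_l\|_i^2\le2d\|v_0\|_i^2\le32d^4r^d$. It also shows that $x_d^2\le2d\,r^d$ on some word. Since $|x|\le|x_d|+\sum_{l<d}|v_l|$, we get $1\le8d^3r^{d/2}$. Thus $\rho\ge(2d)^{-6/d}$.

**Case D: $p,q<\frac1{2d}$.** Let $\tau=\min\{\tau^{\rm II},\tau^{\rm III}\}<1$, which we may assume positive. Suppose that $r\le c_d\tau$. Write
$$\epsilon=\sqrt\tau,\qquad\kappa=\eta\epsilon,\qquad p=\tau^\alpha,\qquad q=\tau^\beta,\qquad\alpha,\beta\in(0,\infty].$$

By (3), the state decays geometrically along the alternating continuation. Let $v_j$, $j\ge0$, be the inputs along it, and put $s_j=v_j+v_{j+2}+\cdots$. Since the state tends to zero, $x=-s_i$ in mode $i$.

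For a polynomial $f(y)=\sum f_jy^j$, let $\|f\|_i$ be the norm of the form $\sum f_js_j$ in mode $i$. One alternating step and (5) give
$$\|yf\|_i\le\kappa\|f\|_{1-i}. \tag{21}$$

Call $f$ *admissible* in mode $i$ if $\deg f\le d+1$ and its coefficients of parity $1-i$ sum to zero. Such polynomials are spanned by $y^i$ and $y^j(1-y^2)$, $0\le j<d$, which represent $-x$ and $v_j$. Composition with $F_{ii}$ sends $x$ to $x+iv_0$ and $v_j$ to $v_{j+1}$. On admissible polynomials it therefore acts as
$$S_if=yf+(-1)^if(1)(1-y).$$
By (5), for admissible $f$ and finite $\alpha$ or $\beta$ respectively,
$$\|S_0f\|_0\le\eta\epsilon^{1-\alpha}\|f\|_0,\qquad\|S_1f\|_1\le\eta\epsilon^{1-\beta}\|f\|_1. \tag{22}$$

The definition of $\tau$ leaves the following possibilities. If $\tau$ equals the first term of $\tau^{\rm II}$, one of D1–D3 below holds. Otherwise $\alpha,\beta\le d_o+2$, and for even $d$ also $\alpha+\min\{\alpha,\beta\}\le2d+2$. Then D4 or D5 holds.

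In each subcase we scale the $P_i$ so that a stated maximum of two norms equals $1$. This is possible because one of the two forms is $-x\ne0$. We then show that both norms are smaller, using (19) and $\eta^j\le\zeta$ for $j\ge d/2$.

In D1–D3 we work in one mode, with $\max\{\|1\|,\|y\|\}=1$. Then $\|y^j\|\le\kappa^{2\lfloor j/2\rfloor}$ by (21).

*D1: $d=1$ and $\min\{\alpha,\beta\}\le1$.* If $\alpha\le1$, then $r>\rho\ge p\ge\tau$, a contradiction. If $\beta\le1$, work in mode $1$. Both $S_1y=y^2+y-1$ and $S_1^2y=y^3+y^2-1$ have norm at most $\eta$. Hence $\|1\|\le3\eta$ and $\|y\|\le5\eta$, where $\eta=1/1600$.

*D2: $d\ge2$ and $\alpha\le d_e/2+1$.* Work in mode $0$. From $S_0y^{d_e}=y^{d_e+1}+1-y$ we get $\|1-y\|\le2\zeta\epsilon^{d_e/2}$. Also $\|y^{d_o}\|\le\zeta\epsilon^{d_e/2}$, because $d_o-1\ge d_e/2$. Therefore
$$S_0(y^{d_o}+1-y)=y^{d_o+1}+1-y^2$$
has norm at most $3\zeta$. This gives $\|1\|\le\eta+4\zeta$ and $\|y\|\le\eta+6\zeta$.

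*D3: $d\ge2$ and $\beta\le d_e/2+1$.* Work in mode $1$. For even $d$, the identity $S_1y^{d+1}=y^{d+2}-(1-y)$ gives $\|1-y\|\le2\zeta\epsilon^{d_e/2}$.

For odd $d$, take $f=y^{d_e}-y^{d_e-2}(1-y)$, so that $S_1f=yf-(1-y)$. Since $d_e-2\ge d_e/2$,
$$\|1-y\|\le\|yf\|+\epsilon^{-d_e/2}\|f\|\le4\zeta\epsilon^{d_e/2}+\zeta\|1-y\|.$$
In both cases $\|1-y\|\le5\zeta\epsilon^{d_e/2}$. Therefore
$$S_1(y^{d_e}+y-1)=y^{d_e+1}+y^2-1$$
has norm at most $6\zeta$. This gives $\|1\|\le\eta+7\zeta$ and $\|y\|\le\eta+12\zeta$.

*D4: $\alpha\le d_e+1$ and $\beta\le d_o+2$.* Normalize $\max\{\|1\|_0,\epsilon\|1\|_1\}=1$. Apply (21) and (22) to the identities
$$1=y-y^{d_e+1}+S_0y^{d_e},\qquad1=y+y^{d_o+1}-S_1y^{d_o}.$$
They give $\|1\|_0\le\eta+2\zeta$ and $\epsilon\|1\|_1\le\eta+2\zeta$.

*D5: $d$ is even, $\alpha=d+1+t$ and $\beta\le d+1-t$, with $0<t\le2$.* Normalize $\max\{\|1\|_0,\|1\|_1/\epsilon\}=1$. From $1-y=y^{d+2}-S_1y^{d+1}$,
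$$\|1-y\|_1\le\kappa^{d+2}\epsilon+\epsilon^{t-d}\kappa^{d+1}\le2\zeta\epsilon^{1+t}.$$
Hence $\|1\|_1/\epsilon\le\eta+2\zeta$.

The polynomial $f=y^{d+1}-y^{d-1}(1-y)$ is admissible in mode $0$, and
$$\|f\|_0\le\kappa^{d+1}\epsilon+\kappa^{d-1}\|1-y\|_1\le3\zeta\epsilon^{d+t},\qquad\|yf\|_0\le3\zeta.$$
So $1=y-yf+S_0f$ gives $\|1\|_0\le\eta+6\zeta$.

Every subcase contradicts its normalization. Hence $\rho\ge c_d\tau\ge c_d\tau_d$ in Case D. Cases A–D together give the lower bound in (12). ∎
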